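# Measuring What Loss Correction Saves Decision Trees Under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction is a standard remedy for label noise, but it has been reported to bring decision trees no benefit. We measure its benefit by the number of leaves that greedy growth needs to reach clean error $\varepsilon$ when the features are $\gamma$-weak learners. With two classes, we find exactly which losses can grow the tree without correction. If the impurity satisfies a doubling condition, $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves suffice at all noise rates. Otherwise no bound holds uniformly in the noise. With three or more classes, no loss has a uniform bound. For the Gini impurity and every invertible transition matrix, with condition number $\kappa$, forward correction needs $(1/\varepsilon)^{\Theta(\kappa^2/\gamma^2)}$ leaves in the worst case. Backward correction needs $(1/\varepsilon)^{\Theta(1/\gamma^2)}$.

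## INTRODUCTION AND RELATED WORK

When labels are corrupted by a known transition matrix, the matrix can be built into the loss. Backward correction applies its inverse to the labels, and forward correction applies the matrix to the predictions (Natarajan et al., 2013; Patrini et al., 2017). Sztukiewicz, Good and Dubrawski (2024) carried both methods over to decision trees. They showed that forward correction changes only the leaf values, whereas backward correction can change the splits. Neither helped in their experiments, and they argued that symmetric losses stall tree growth. Earlier, Ghosh et al. (2017) showed that two-class Gini splits tolerate symmetric noise, and Wilton and Ye (2024) designed losses that resist noise by stopping early.

Tree size is usually studied in the boosting model of Kearns and Mansour (1999). Without noise, their bounds are exponential in $1/\varepsilon$ for Gini, quasi-polynomial for entropy, and of the optimal order $(1/\varepsilon)^{O(1/\gamma^2)}$ for the impurity $\sqrt{q(1-q)}$. Blanc et al. (2022) obtain size $\exp(O(1/\gamma^2\varepsilon^2))$ for strongly concave impurities under adversarial noise of rate $O(\gamma\varepsilon)$. Mansour et al. (2023) treat proper losses whose curvature is bounded below, and Kalai and Servedio (2005) boost through random noise with branching programs.

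These works leave a question open: how many leaves does it cost to choose the splits from uncorrected labels, and can a well-designed loss remove the cost? We characterize the losses for which tree size stays bounded over all noise, for every number of classes. For Gini, we also determine the cost of each transition matrix up to a constant in the exponent. We know of no earlier result of either kind.

## THEORETICAL ANALYSIS

An *instance* is a random vector $X\in\{0,1\}^m$ with a clean label $Y=f(X)\in\{1,\dots,c\}$. Each feature records the outcome of one allowed test. The number $m$ is arbitrary, and classes may have probability zero.

The instance is *$\gamma$-weak* if, for any two classes and any distributions $D,D'$ on their respective supports, some feature satisfies
$$|D(x_i=1)-D'(x_i=1)|\ge\gamma .$$
For $c=2$, this is the weak hypothesis assumption of Kearns and Mansour on balanced distributions, with advantage $\gamma/2$.

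The observed label satisfies $P(\tilde Y=b\mid Y=a,X)=T_{ba}$, where $T$ is column-stochastic and invertible. A node with probability $w$ and clean class vector $p$ therefore has observed class vector $v=Tp$. A loss $\mathcal L$ induces the impurity $G(v)=\inf_{\hat y}\sum_kv_k\mathcal L(e_k,\hat y)$. We allow any continuous concave $G$ on the simplex. A split that sends fractions $\tau,1-\tau$ to children with clean vectors $p',p''$ has gain
$$\Gamma=G(Tp)-\tau G(Tp')-(1-\tau)G(Tp'').$$

As in Kearns and Mansour, probabilities are known exactly. Each step performs a split with the largest weighted gain $w\Gamma$, and growth stops if no gain is positive. Each leaf predicts the plurality class of $T^{-1}v=p$.

This is the *forward-corrected tree* of Sztukiewicz et al. Its leaf labels are the best possible, so our lower bounds also hold without any correction. The *backward-corrected tree* fits the labels $T^{-1}e_{\tilde Y}$, whose mean at a node is $p$. It is therefore the case $T=\mathrm{Id}$.

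Let $N_G(T,\gamma,\varepsilon)$ be the least leaf budget that guarantees clean error at most $\varepsilon$ on every $\gamma$-weak instance, however ties are broken. It is infinite if no budget does.

**With two classes, a loss can grow the tree without correction exactly when it is doubling.** Regard $G$ as a function on $[0,1]$. For a closed interval $I$, let $\Delta(I)$ be the greatest height of the graph of $G$ above its chord over $I$. Call $G$ *doubling* if it is not affine and there is a constant $M$ with
$$\Delta(I)\le M\,\Delta(J)\qquad\text{whenever }J\subset I\subset[0,1],\ |J|=|I|/2 .$$
Conditions of this type are classical in analysis (Beurling and Ahlfors, 1956; Caffarelli, 1991).

**Theorem 1.** *For $c=2$, the following are equivalent.*

*(a) $\sup_TN_G(T,\tfrac13,\tfrac16)<\infty$.*

*(b) $G$ is doubling.*

*(c) There is a constant $C$ such that $N_G(T,\gamma,\varepsilon)\le(1/\varepsilon)^{C/\gamma^2}$ for all $T$, all $\gamma\in(0,1]$ and all $\varepsilon\in(0,\tfrac12]$.*

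The proof is in Appendix A.2. There is thus no intermediate behavior. Any finite bound that is uniform in the noise, at this one advantage and accuracy, implies the rate that is optimal for trees even on clean labels.

An impurity with $-G''\propto(q(1-q))^{-a}$ and $a<2$ is doubling. This covers Gini, entropy and $\sqrt{q(1-q)}$. No two-class symmetric loss gives a doubling impurity, and neither does the negative exponential loss of Wilton and Ye. Strong concavity is neither necessary nor sufficient. These examples are checked in Appendix A.3.

**With three or more classes, no loss can replace backward correction.**

**Theorem 2.** *For every $c\ge3$ and every $G$, $\ \sup_TN_G(T,\tfrac14,\tfrac13)=\infty$.*

The proof is in Appendix A.4. With two classes, noise shrinks all changes in the class vector by one factor. With more classes, it can shrink some directions far more than others.

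**Without backward correction, the size exponent is multiplied by the squared condition number.** Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme values of $\|Td\|/\|d\|$ over nonzero $d$ with $\sum_kd_k=0$, in the Euclidean norm. Put $\kappa=\sigma_{\max}/\sigma_{\min}$.

Call $G$ *$\Lambda$-regular for $T$* if, after rescaling $G$ by a positive constant, $G+\|\cdot\|^2$ is concave and $G+\Lambda\|\cdot\|^2$ is convex on the convex hull of the columns of $T$. The Gini impurity $1-\|v\|^2$ is $1$-regular for every $T$. Entropy has Hessian $-\mathrm{diag}(1/v_k)$, so it is $\Lambda$-regular whenever all entries of $T$ are at least $1/\Lambda$.

**Theorem 3.** *For each $c\ge2$ and $\Lambda\ge1$ there is a constant $C$ with the following property. For every $T$, every $G$ that is $\Lambda$-regular for $T$, and all $\gamma,\varepsilon\in(0,1/C]$,*
$$(1/\varepsilon)^{\kappa^2/(C\gamma^2)}\ \le\ N_G(T,\gamma,\varepsilon)\ \le\ (1/\varepsilon)^{C\kappa^2/\gamma^2}.$$

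The proof is in Appendices A.5 and A.6. Taking $T=\mathrm{Id}$ shows that the backward-corrected Gini tree needs $(1/\varepsilon)^{\Theta(1/\gamma^2)}$ leaves whatever the noise. Forward correction raises this number to the power $\Theta(\kappa^2)$. Both bounds hold for each individual matrix, so the flip rates affect the order of the exponent only through $\kappa$.

## NUMERICAL EXAMPLE

The experiments of Sztukiewicz et al. flip labels uniformly at random. Such a matrix multiplies all sum-zero vectors by one scalar, so $\kappa=1$. The corrected and uncorrected Gini gains are then proportional, even on a finite sample. Their negative finding thus concerns the noise for which Theorem 3 predicts no saving.

Now take three classes and swap labels 1 and 2 with probability $0.45$, so that $\kappa=10$. Appendix A.7 gives an instance with 47 features whose label depends on two of them. The following figures for Gini are derived by calculation, not simulation.

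| Correction | Leaves | Clean error |
|---|---|---|
| Backward | $4$ | $0$ |
| Forward or none | any number up to $10^{12}$ | above $1\%$ |

## CONCLUSION

With two classes, the usual impurities already grow trees of optimal worst-case order at every noise rate, and the doubling condition identifies all impurities that do. With more classes, no choice of loss achieves this, and backward correction can save a number of leaves exponential in $\kappa^2$. These results concern worst-case instances and exact probabilities. We have not studied sample size or optimized the dependence on $c$.

## A. Theory and proofs

All our constructions verify weak learnability in the same way. Suppose that, on each class, the average of some block of features lies in an interval, and that these intervals are at distance at least $\gamma$ from one another. Then the features determine the class, and averaging over the block shows that the instance is $\gamma$-weak.

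### A.1 A potential for tree size

We track a potential that does not depend on $G$ or $T$. For a node, let
$$Z=w\sum_{j<k}\sqrt{p_jp_k}.$$
For $c=2$, this is the weighted square-root impurity of Kearns and Mansour. We will show that a power of $Z$ slightly below one, summed over the leaves, never increases.

Consider a split of an impure node. Let $s_k$ be the fraction of class $k$ sent to the first child, ignoring absent classes. Let $Z',Z''$ be the potentials of the children, and put $A=Z'/Z$, $B=Z''/Z$ and $H=1-A-B$. Then
$$HZ=w\sum_{j<k}\sqrt{p_jp_k}\Big(1-\sqrt{s_js_k}-\sqrt{(1-s_j)(1-s_k)}\Big)\ge\frac w2\sum_{j<k}\sqrt{p_jp_k}\,\big(\sqrt{s_j}-\sqrt{s_k}\big)^2.\tag{1}$$
In particular $A+B\le1$. Write $p_{(2)}$ for the second largest entry of $p$.

**Lemma 1.** *Let $\nu,\beta\in(0,1]$, $\alpha\ge1$ and $\delta,E>0$. Suppose that*

*(i) the weighted gains of the performed splits sum to at most $E$;*

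*(ii) every impure node has a split with gain at least $\delta E\,p_{(2)}^\alpha$;*

*(iii) every performed split satisfies $H\ge\nu A^{1-\beta}$ for some ordering of its children.*

*Then, with a budget of $t$ leaves, the error is at most $c^3(\delta t)^{-\lambda}$, where $\lambda=\min\{\beta\nu/4,\ 1/(2\alpha)\}$.*

*Proof.* We first show that each performed split satisfies
$$A^{1-\lambda}+B^{1-\lambda}\le1.\tag{2}$$
This is clear if $A=0$. Otherwise, use $1-A^\lambda\le\lambda\ln(1/A)$ and $A^{\beta/2}(1+\ln(1/A))\le2/\beta$ to obtain
$$A^{1-\lambda}-(1-\lambda)A\le\lambda A^{1-\lambda}\big(1+\ln(1/A)\big)\le\frac{2\lambda}\beta A^{1-\beta}\le\frac H2\le(1-\lambda)H.$$
By concavity, $B^{1-\lambda}\le1-(1-\lambda)(A+H)$. Adding the two inequalities gives (2). Since the root has $Z\le c$, at every stage
$$\sum_{\text{leaves}}Z^{1-\lambda}\le c.$$

By (i), at some stage with at most $t$ leaves, no available split has weighted gain above $E/t$. By (ii), each leaf at that stage has $wp_{(2)}^\alpha\le1/(\delta t)$. Also $Z\ge w\sqrt{p_{(2)}/c}$ and $(1-\lambda)/2+\lambda\alpha\le1$. So the error contributed by the leaf is at most
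$$c\,wp_{(2)}\le c\,\big(w\sqrt{p_{(2)}}\big)^{1-\lambda}\big(wp_{(2)}^\alpha\big)^\lambda\le c^{3/2}Z^{1-\lambda}(\delta t)^{-\lambda}.$$
Sum over the leaves. Later splits cannot increase the error. ∎

### A.2 Proof of Theorem 1

Call the classes $0$ and $1$, and let $q$ be the clean frequency of class $1$. The matrix $T$ maps $[0,1]$ affinely onto a nondegenerate closed subinterval, and every such subinterval arises. Put $g=G\circ T$. Subtracting an affine function changes no gain, so assume $g(0)=g(1)=0$. From now on $\Delta$ refers to $g$.

Let $\phi_I$ be $g$ minus its chord over $I$. It is concave and nonnegative on $I$, with maximum $\Delta(I)$. Its value at the midpoint is therefore at least $\Delta(I)/2$. If $J\subset I$, then $\phi_J\le\phi_I$ on $J$. A split of $q$ whose children are the endpoints of $I$ has gain $\phi_I(q)$.

Clearly (c) implies (a).

**(b) implies (c).** For every $T$, the function $g$ is doubling with the same constant $M$, which we take to be at least $2$. Put
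$$\alpha=\log_2M\ge1,\qquad\zeta=\log_2\frac{2M+2}{2M+1}\in\big(0,\tfrac12\big).$$

*Step 1: two consequences of doubling.* For $J\subset I$, halving $\lceil\log_2(|I|/|J|)\rceil$ times leads from $I$ to a subinterval of $J$. Hence
$$\Delta(I)\le(2|I|/|J|)^\alpha\,\Delta(J).\tag{3}$$

Next, if $q\in I$ is at distance $\tau|I|$ from an endpoint and $0<\tau\le\frac12$, then
$$\phi_I(q)\le8\tau^\zeta\Delta(I).\tag{4}$$
To prove this, rescale $I$ to $[0,1]$ with that endpoint at $0$, and let $\psi(x)=\phi_I(x)+2\Delta(I)x$. By concavity, the slopes of $\phi_I$ on $[0,\frac12]$ are at least $-2\Delta(I)$. So $\psi$ is nondecreasing there, with $\psi(0)=0$ and $\psi(\frac12)\le2\Delta(I)$. For $x\le\frac12$,
$$\psi(x/2)-\psi(x)/2\le\Delta([0,x])\le M\Delta([x/2,x])\le M\big(\psi(x)-\psi(x/2)\big).$$
Thus $\psi(x/2)\le2^{-\zeta}\psi(x)$. Iterating gives $\psi(\tau)\le2(4\tau)^\zeta\Delta(I)$, which implies (4).

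*Step 2: the available gain.* Fix a node with $0<q<1$. Put $\omega=\gamma q(1-q)$ and $J=[q-\omega,q+\omega]$. Suppose a split sends fractions $s$ of class 1 and $r$ of class 0 to the first child. Its children $q',q''$ satisfy
$$\tau(q'-q)=(1-\tau)(q-q'')=q(1-q)(s-r).\tag{5}$$
Some split has $|s-r|\ge\gamma$. By (5), the interval between its children contains $J$, so its gain is at least $\Delta(J)/2$.

Let $E=\Delta([0,1])>0$. The weighted gains telescope and $0\le g\le E$, so condition (i) of Lemma 1 holds. Since $|J|\ge\gamma p_{(2)}$, inequality (3) gives condition (ii) with $\delta=\frac12(\gamma/2)^\alpha$.

*Step 3: the chosen split.* Order its children so that $\tau\le\frac12$. Let $K$ be the interval between them, and put $R=|K|/\omega$. The point $q$ is at distance $\tau|K|$ from $q''$. By greediness and (4),
$$\Delta(J)\le16\,\tau^\zeta\Delta(K).\tag{6}$$

If $R\ge1$, then $K\cup J$ is an interval of length at most $3|K|$. So (3) gives $\Delta(K)\le(3R)^\alpha\Delta(J)$.

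If $R<1$, consider $h(x)=g(q)-\frac12\big(g(q-x)+g(q+x)\big)$, which is convex with $h(0)=0$. Since $K\subset[q-|K|,q+|K|]$,
$$\Delta(K)\le2h(|K|)\le2Rh(\omega)\le2R\Delta(J).$$

By (3), $\Delta(J)>0$. In both cases (6) therefore yields $R\ge\tau^{-b}/48$, where $b=\zeta/\alpha<\frac12$. Since $|q'-q|\ge|K|/2$, equation (5) gives
$$|s-r|\ge\gamma\tau R/2\ge\xi\,\tau^{1-b},\qquad\xi=\gamma/96.$$

*Step 4: the potential.* By symmetry assume $s>r$. Then $r\le\tau$, so $s-r\ge\xi r^{1-b}$. Here $A=\sqrt{sr}$, and (1) gives $H\ge\frac12(\sqrt s-\sqrt r)^2$.

If $s\le4r$, then $r\ge A/2$ and
$$H\ge\frac{(s-r)^2}{18r}\ge\frac{\xi^2}{18}r^{1-2b}\ge\frac{\xi^2}{36}A^{1-2b}.$$
If $s>4r$, then $H\ge s/8$. From $s\le s/\xi$ and $r\le(s/\xi)^{1/(1-b)}$ we obtain
$$s/\xi\ge A^{(2-2b)/(2-b)}\ge A^{1-b/2}.$$

In both cases, condition (iii) holds with $\nu=\xi^2/36$ and $\beta=b/2$. Lemma 1 gives
$$N_G(T,\gamma,\varepsilon)\le\big\lceil2(2/\gamma)^\alpha(8/\varepsilon)^{C'/\gamma^2}\big\rceil,$$
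where $C'$ depends only on $M$. Since $1/\varepsilon\ge2$, this implies (c).

**(a) implies (b).** If $G$ is affine, the root is never split and (a) fails. Suppose $G$ is neither affine nor doubling, and fix a budget $t$.

Some interval violates the doubling inequality with constant $20t$. Choose $T$ to map $[0,1]$ onto it. Then, for some $q_0\in[\frac14,\frac34]$,
$$\Delta([0,1])>20t\,\Delta(J),\qquad J=[q_0-\tfrac14,\ q_0+\tfrac14].$$

Give class 1 probability $q_0$. Inside each class, mark $t$ disjoint groups, each of unconditional probability $1/(20t)$, and give each group an indicator feature. Add three voting features, independent of the groups given the class. A uniformly random two of them equal 1 on class 1, and a uniformly random one equals 1 on class 0. The instance is $\frac13$-weak.

We claim that each of the first $t-1$ steps splits off a marked group. After fewer than $t$ such steps, the only impure leaf has $|q-q_0|\le1/19$ and still contains marked groups of both classes.

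A voting feature doubles the odds in one child and halves them in the other. This moves $q$ by at most $3-2\sqrt2<0.18$. Both children lie in $J$, so the gain is at most $\Delta(J)$.

Now let $l$ be a supporting line of $g$ at $q$. Splitting off a group of class $y$ has gain
$$\tau(l-g)(y)+(1-\tau)(l-g)(q'')\ge\frac{l(y)}{20t}.$$
Since $\max\{l(0),l(1)\}\ge\max g=\Delta([0,1])$, some group has gain strictly above $\Delta(J)$. This proves the claim.

With $t$ leaves, the error is thus at least $\frac14-\frac1{20}>\frac16$. Since $t$ was arbitrary, (a) fails. ∎

### A.3 Doubling and non-doubling losses

Let $h(q)=q(1-q)$ and $-G''=h^{-a}$ with $a<2$. At the midpoint $o$ of $I$, the height of $G$ above its chord is
$$\tfrac12\int_I\operatorname{dist}(q,\partial I)\,h(q)^{-a}\,dq.$$
Since $h$ is concave and nonnegative,
$$2\operatorname{dist}(q,\partial I)/|I|\le h(q)/h(o)\le2\qquad(q\in I).$$
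So $\Delta(I)$ is within constant factors, depending only on $a$, of $|I|^2h(o)^{-a}$. Passing to a subinterval of half the length changes $h(o)$ by a factor between $\frac12$ and $2$. Hence $G$ is doubling. Gini, entropy and the square root correspond to $a=0,1,\frac32$. For $a<0$, the impurity is not strongly concave.

By (3), a doubling impurity is affine on no interval. A symmetric loss, with $\mathcal L(e_1,\hat y)+\mathcal L(e_2,\hat y)=C$, has
$$G(v)=Cv_2+\inf_{\hat y}\,(v_1-v_2)\mathcal L(e_1,\hat y).$$
This is affine on each side of $\frac12$. The negative exponential impurity is $\min\{q,1-q,\lambda\sqrt{q(1-q)}\}$ with $\lambda>0$, which is affine near $0$.

Finally, $2q(1-q)+\min\{q,1-q\}$ is strongly concave. It is not doubling, because $\Delta([\frac12-r,\frac12+r])\ge r$ while $\Delta([\frac12,\frac12+r])=r^2/2$.

### A.4 Proof of Theorem 2

An affine $G$ never splits the root, so assume $G$ is not affine. By continuity, there are interior points $v,v'$ of the simplex between which $G$ is not affine. Let $T_0$ be a singular stochastic matrix whose first three columns are $v,v,v'$.

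We use only classes $1,2,3$. Then $G(T_0p)=g(p_3)$, where $g(q)=G(v+q(v'-v))$. Since $v$ is interior, $g$ has a finite right derivative at $0$. After subtracting its tangent there, we have $g\le0$, $g(0)=0$, $g(q)=o(q)$ and $g(1)<0$.

Fix $t$. Give class 3 probability $\rho$, and give each of classes 1 and 2 probability $(1-\rho)/2$. Divide class 3 into $t$ equal groups, each with an indicator feature. Add four voting features. On class $k$, a uniformly random $k$ of them equal 1, independently of the groups. The instance is $\frac14$-weak.

Suppose fewer than $t$ groups have been split off. The remaining impure leaf has $p_3\le\rho$. A voting feature sends at least a quarter of this leaf to each child, so both children have $p_3\le4\rho$. Its gain under $T_0$ is therefore $o(\rho)$. Splitting off another group has gain at least $|g(1)|\rho/t-o(\rho)$.

Choose $\rho<\frac13$ so small that the latter gain is strictly larger at each of these stages. This is a finite set of strict inequalities. By continuity, they persist for $T=(1-\sigma)T_0+\sigma\,\mathrm{Id}$ with small $\sigma>0$, and this matrix is invertible for all but finitely many $\sigma$.

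The resulting tree with $t$ leaves keeps classes 1 and 2 in a single leaf. Its error is at least $(1-\rho)/2>\frac13$. ∎

### A.5 Proof of the upper bound in Theorem 3

Rescale $G$ as in the definition of regularity. By Jensen's inequality, every split satisfies
$$V_T\le\Gamma\le\Lambda V_T,\qquad V_T=\tau\|T(p'-p)\|^2+(1-\tau)\|T(p''-p)\|^2.\tag{7}$$
Hence $\sigma_{\min}^2V\le\Gamma\le\Lambda\sigma_{\max}^2V$, where
$$V=\frac{\sum_kp_k^2(s_k-\tau)^2}{\tau(1-\tau)}$$
is the clean Gini gain. Put $Q=\Lambda\kappa^2$. Weighted clean Gini gains sum to at most 1, so condition (i) of Lemma 1 holds with $E=\Lambda\sigma_{\max}^2$.

At an impure node, number the classes so that $p_1\ge p_2\ge\cdots$. Some split has $|s_1-s_2|\ge\gamma$, and thus $V\ge2\gamma^2p_2^2$. This gives condition (ii) with $\alpha=2$ and $\delta=2\gamma^2/Q$. It also shows that the chosen split has $V\ge2\gamma^2p_2^2/Q$.

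To verify (iii), order the children of the chosen split so that $\tau\le\frac12$. Let $\mu=\max_kp_k|s_k-s_1|$. Then $|\tau-s_1|\le(c-1)\mu$, so $p_k|s_k-\tau|\le c\mu$ for all $k$. Thus $V\le2c^3\mu^2/\tau$, and
$$\mu\ge\xi\,p_2\sqrt\tau,\qquad\xi=\gamma/\sqrt{c^3Q}\le1.\tag{8}$$

For $k\ge2$, put $r_k=\sqrt{p_k/p_2}\le1$, and let
$$U=\max_{k\ge2}\,r_k\big(\sqrt{s_k}-\sqrt{s_1}\big)^2.$$
Since $p_1\ge1/c$, we have $s_1\le c\tau$ and $\sqrt{p_2/c}\le Z/w\le c^2\sqrt{p_2}/2$. Inequality (1) then gives
$$H\ge U/c^{5/2}.\tag{9}$$
Apply (8) at the index $k$ that attains $\mu$:
$$\xi\sqrt\tau\le r_k^2|s_k-s_1|\le r_k\big|\sqrt{s_k}-\sqrt{s_1}\big|\Big(2\sqrt{s_1}+\big|\sqrt{s_k}-\sqrt{s_1}\big|\Big)\le2\sqrt{cU\tau}+U.\tag{10}$$

If $U\ge\xi^2/(16c)$, then (9) gives $H\ge\xi^2/(16c^{7/2})$.

Otherwise (10) gives $\sqrt\tau\le2U/\xi$. Then $s_1\le c\tau\le U/4$, so $r_k\sqrt{s_k}\le\sqrt{s_1}+\sqrt U\le2\sqrt U$ for all $k\ge2$. Since $p_js_j\le\tau$ for all $j$,
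$$Z'/w=\sum_{j<k}\sqrt{p_js_j}\,\sqrt{p_ks_k}\le c^2\sqrt{\tau p_2U}.$$
Therefore $A\le2c^{5/2}U^{3/2}/\xi$, and (9) gives $H\ge(\xi A)^{2/3}/(2c^{9/2})$.

In both cases, (iii) holds with $\beta=\frac13$ and $\nu=\xi^2/(16c^5)$. Lemma 1 yields
$$N_G(T,\gamma,\varepsilon)\le\Big\lceil\frac{Q}{2\gamma^2}\,(c^3/\varepsilon)^{192c^8Q/\gamma^2}\Big\rceil.$$
For $\varepsilon\le\frac12$, this is at most $(1/\varepsilon)^{C\kappa^2/\gamma^2}$ with $C$ depending only on $c$ and $\Lambda$. ∎

### A.6 Proof of the lower bound in Theorem 3

We place the weak learners in the direction that $T$ shrinks most. Other features then lead the tree along a slow random walk in a direction that $T$ shrinks little.

Fix integers $L\ge2$ and $n\ge1$. Let $z\in\{\pm1\}^n$ be uniformly random binary features. Run a walk from $0$ with steps $z_1,\dots,z_n$, stopping it if it reaches $\pm L$. Let $F(z)\in[-1,1]$ be its final position divided by $L$.

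Given $z$, draw the class from $p(z)=p^\circ+F(z)u$, where the segment $W=p^\circ+[-1,1]u$ lies in the simplex. Add *further features* whose law, given $z$ and the class, depends only on $F(z)$ and the class.

**Lemma 2.** *Suppose no entry of a vector in $W$ exceeds $1-\theta$. Suppose also that, at each node defined by $z$-features alone whose class vector satisfies $p\pm u/L\in W$, an even split into $p\pm u/L$ would have positive gain, larger than that of every further feature. Then the tree with a budget of $t$ leaves has error at least*
$$\theta\,\big(2^{-2n/L^2}-t\,2^{-n}\big).$$

*Proof.* Call a node *live* if only $z$-features are read on the way to it, and all partial sums of the values read lie in $(-L,L)$. Let $S$ be the sum of these values. We prove two claims by induction on depth.

1. At a live node, the unread $z$-features can be ordered so that $LF$ is the final position of the stopped walk that starts at $S$ and takes these steps.
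2. A live node of depth less than $n$ can only be split on a $z$-feature.

The first claim holds at the root. Assume it at a live node of depth less than $n$. The stopped walk is a martingale, so $p=p^\circ+(S/L)u$ and $p\pm u/L\in W$.

Number the unread features in the given order. Let $\pi_j$ be the probability that the walk is still running just before step $j$. We have
$$LF=S+\sum_jz_j\,\mathbf 1\{\text{running before step }j\},$$
and therefore $\mathbb E[Fz_j]=\pi_j/L$ at this node. So $z_j$ splits the node evenly into $p\pm\pi_ju/L$.

The gain of this split is convex in $\pi_j$, zero at $\pi_j=0$ and positive at $\pi_j=1$. Since $\pi_1=1$, a best split must use some $z_j$ with $\pi_j=1$, that is, with $j\le L-|S|$. The walk cannot stop in fewer than $L-|S|$ steps, so moving this $z_j$ to the front leaves $F$ unchanged. This proves the second claim and passes the first to the live children.

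Call a sign string of length $n$ *surviving* if all its partial sums $S_i$ lie in $(-L,L)$. Each surviving string traces a path in the tree that ends at a live leaf or reaches an internal node of depth $n$. Fewer than $t$ strings are of the second kind. A live leaf of depth $i$ has weight $2^{-i}$ and accounts for at most $2^{n-i}$ strings. The live leaves thus have total weight at least $P(\text{survival})-t2^{-n}$, and each misclassifies at least a fraction $\theta$ of its weight.

Finally, $\cos(\pi S/(2L))$ is an eigenfunction of the walk killed at $\pm L$. Hence
$$P(\text{survival})\ge\mathbb E\Big[\cos\frac{\pi S_n}{2L};\ \text{survival}\Big]=\cos^n\frac{\pi}{2L}\ge2^{-2n/L^2}.$$
The last inequality is an equality at $L=2$. It holds for larger $L$ because $-\ln(\cos x)/x^2$ increases on $(0,\pi/2)$. ∎

**The instance.** Choose a sum-zero vector $d$ with $\|Td\|=\sigma_{\min}\|d\|$. Scale it and number the classes so that $d_1=\max_k|d_k|=1$ and so that $k=2$ maximizes $\|T(e_k-e_1)\|$. Every sum-zero vector $y$ equals $\sum_ky_k(e_k-e_1)$, so
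$$\|T(e_2-e_1)\|\ge\sigma_{\max}/\sqrt c.$$

Set
$$u=\frac{e_2-e_1}{16},\qquad p_1^\circ=\frac3{16},\qquad p_k^\circ=\frac{|d_k|}{4ck}\quad(k\ge3),$$
and give class 2 the remaining probability. On $W$ we have $p_1\in[\frac18,\frac14]$ and $p_2\in[\frac23,\frac78]$, so we may take $\theta=\frac18$.

The ratio $d_k/p_k$ lies in $[4,8]$ for $k=1$ and in $[-\frac32,\frac32]$ for $k=2$. It equals $\pm4ck$ for each class $k\ge3$ that is present. These ranges are at distance at least 2 from one another.

Assume $\gamma\le1/(8c^2)$, and put
$$s(k,z)=\tfrac12+\gamma d_k/p_k(z)\in[0,1].$$
Add $R=\lceil2/\gamma\rceil$ further features. Given class $k$ and $z$, the number of them equal to 1 is $Rs(k,z)$, rounded randomly to an adjacent integer without changing its mean. The positions of the ones are uniformly random. The average of these features is within $\gamma/2$ of $s(k,z)$, so the instance is $\gamma$-weak.

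**The gains.** Each further feature $x_i$ satisfies
$$P(x_i=1,\ Y=k\mid z)=p_k(z)/2+\gamma d_k.$$
At any node defined by $z$-features, it therefore splits evenly into $p\pm2\gamma d$. By (7), its gain is at most $4\Lambda c\gamma^2\sigma_{\min}^2$. An even split into $p\pm u/L$ has gain at least $\sigma_{\max}^2/(256cL^2)$. Lemma 2 thus applies with
$$L=\Big\lfloor\frac{\kappa}{33c\sqrt\Lambda\,\gamma}\Big\rfloor,$$
provided $\gamma\le1/(66c\sqrt\Lambda)$. In that case $L\ge2$ and $L\ge\kappa/(66c\sqrt\Lambda\,\gamma)$.

Let $\varepsilon\le2^{-12}$ and $n=\big\lfloor\frac{L^2}2\log_2\frac1{16\varepsilon}\big\rfloor$, so that $2^{-2n/L^2}\ge16\varepsilon$. By Lemma 2, error at most $\varepsilon$ requires
$$t\ge8\varepsilon\,2^n\ge\frac14\Big(\frac1{16\varepsilon}\Big)^{L^2/2-1}\ge(1/\varepsilon)^{L^2/8}.$$
The last step uses $L^2/2-1\ge L^2/4\ge1$ and $1/(16\varepsilon)\ge4/\sqrt\varepsilon$. Substituting the lower bound on $L$ completes the proof. ∎

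### A.7 The numerical example

Use the walk of Appendix A.6 with
$$L=5,\qquad n=45,\qquad p^\circ=(\tfrac14,\tfrac14,\tfrac12),\qquad u=(-\tfrac18,-\tfrac18,\tfrac14).$$
Add two further features. They equal $00$ on class 1, $11$ on class 2, and $01$ or $10$ with equal probability on class 3. They determine the class, and the instance is $\frac12$-weak. On $W$ we have $p_3\in[\frac14,\frac34]$, so we may take $\theta=\frac14$.

The noise fixes $u$ and multiplies $e_1-e_2$ by $\frac1{10}$. At a node defined by $z$-features, each further feature has observed Gini gain $(1-p_3)^2/200\le9/3200$. An even split into $p\pm u/5$ has gain $12/3200$. By Lemma 2, the error with at most $10^{12}$ leaves is at least
$$\tfrac14\big(2^{-3.6}-10^{12}\cdot2^{-45}\big)>0.01.$$

With backward correction, each further feature has gain $\frac18$ at the root, so one of them is chosen. In each child, the other further feature separates the two remaining classes completely, which no $z$-feature does. The tree stops with four pure leaves.
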